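# Private subgraph counts at down-sensitivity error: approximate sensitivity is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A private subgraph counting algorithm must decide how much noise to add, and this can take much longer than the count. Nguyen, Halappanavar, Srinivasan and Vullikanti showed that a very close approximation of the smooth sensitivity can replace its exact value. We determine which computation is needed when the target error is a multiple of the *down sensitivity* $DS$, the largest number of copies through one edge or node.

Fix a connected pattern, edge or node privacy, a constant $\epsilon\le1$, and a public bound on the graph size. We show that an exact counter and *any* $K$-approximation of $DS$ yield a pure differentially private count with error $\tilde O(K)\cdot DS$. The counter is run once, and the approximation polylogarithmically many times. Conversely, every private algorithm with error $K\cdot DS$ yields an $O(K)$-approximation of $DS$, using $\mathrm{poly}(K)$ runs on graphs $O(K^2)$ times larger. For subpolynomial $K$, the time exponent of private counting therefore equals the larger of two non-private exponents: those of counting to that accuracy and of approximating $DS$. For tree patterns, privacy does not change the exponent.

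We also prove two separations. Node-private edge counting with error $K\cdot DS$ in a stream needs $\Omega(n/K^2)-O(\log n)$ bits. Under randomized SETH, privacy can cost an arbitrarily large polynomial factor in time for queries with negative weights.

## 1 Introduction

Differential privacy (DP) limits what a released statistic reveals about one record. In a network, the record is an edge or a node, and counts of a small pattern $H$ are among the most studied statistics. Their global sensitivity is large, so accurate algorithms adapt the noise to the input. The main tools are smooth sensitivity [29, 23], higher-order local sensitivity [23, 28], and truncation by linear programming [24, 12, 15].

These tools are expensive. Nguyen et al. [28] observed that, for most patterns, no such algorithm was known to run in time comparable to non-private counting. They proposed approximating the sensitivity, and proved that an $e^{\gamma}$-approximation of the smooth sensitivity suffices for $\gamma=O(\epsilon/\log(1/\delta))$. For a pattern with $\ell$ edges they obtained time $O(n^{2\ell})$, and $O(n^{\ell+1})$ for trees.

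Their work raises two questions. *How crude can the approximation be? And can a private algorithm avoid approximating the sensitivity altogether?* We answer both for error measured against the down sensitivity $DS$. This benchmark is never larger than the local or smooth sensitivity. Our contributions follow, for a fixed connected $H$, constant $\epsilon\le 1$, and a public size bound.

- **Any approximation suffices** (Theorem 1). Suppose we can count within $K_1\cdot DS$ and estimate $DS$ within a factor $K_2$. Then we can count with pure DP within $\tilde O((1+K_1)K_2)\cdot DS$, at polylogarithmic overhead. Both subroutines may be arbitrary Monte Carlo algorithms, with no smoothness or stability.

- **Approximation is unavoidable** (Theorem 2). Any $(1,\frac1{100})$-DP algorithm with error $K\cdot DS$ on all graphs gives an $O(K)$-approximation of $DS$. The estimate is read from the spread of the algorithm's own outputs. For subpolynomial $K$, the two theorems characterize the time exponent of private counting by non-private problems (Corollary 3).

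- **Privacy is often computationally free** (Corollaries 1 and 2). For trees, error $\tilde O(DS)$ costs one run of any exact counter plus quasilinear time. The same error is attainable in essentially the time of any counting algorithm that builds an arithmetic circuit. This gives time $m^{2\omega/(\omega+1)+o(1)}+\tilde O(n)$ for triangles and $n^{0.174\ell+o(\ell)}$ for patterns with $\ell$ edges, on all graphs.

- **Privacy is not always free.** Edges in a stream can be counted exactly with $O(\log n)$ bits, but node-private error $K\cdot DS$ needs $\Omega(n/K^2)-O(\log n)$ bits (Corollary 4). Under randomized SETH, a signed query of degree $k$ with a linear-time exact algorithm needs time nearly $N^k$ on $N$ users, for $\epsilon\le 1/k$ and error near its down sensitivity at small depth (Theorem 3).

The polylogarithmic factors have exponents that grow with $H$, and our error exceeds that of the slower linear programming methods by such a factor. Proofs omitted from the main text are in the appendices.

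## 2 Related Work

| Method | Privacy unit | Error scale | Computation |
|---|---|---|---|
| Smooth sensitivity [29, 23] | edge | smooth sensitivity | polynomial for triangles and stars |
| Residual sensitivity [16] | edge | residual sensitivity | polynomial for fixed $H$ |
| Diamond sampling [28] | edge | smooth sensitivity | triangles; quasilinear on $(C,\Lambda)$-transitive graphs, given the count |
| Higher-order sensitivity [28] | edge | higher-order sensitivities | $O(n^{2\ell})$ |
| LP methods [15, 19] | edge, node | $DS$ | programs with one variable per copy |
| Theorem 1 | edge, node | $K\cdot DS$ | one exact count and polylogarithmically many $K$-approximations of $DS$ |

Table 1: Private subgraph counting for fixed $H$ and constant $\epsilon$. Logarithmic factors in the error are omitted.

The closest work is [28], which builds on a transformation of Blocki et al. [8] for functions of low global sensitivity. Both need approximation ratios close to 1. Down sensitivity is the benchmark of R2T [15], which uses the linear program of [24]. Qiu et al. [30] reduce its cost by sampling, at the price of sampling error. Aden-Ali et al. [1] give quasilinear node-private tools for records involving two individuals.

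Our algorithm combines several known ideas. Evaluating on subsamples goes back to [29], and testing before releasing to [17]. Kohli and Laskowski [25] release the value on a large subset of low sensitivity, and Linder et al. [26] sharpen that approach. For general functions this takes superpolynomially many evaluations. Steinke and Steinke [31] use covering designs and hitting sets, and Brown et al. [9] give efficient estimators for monotone statistics. These two works target statistical accuracy; see [2] for further developments. Our new step is to use a fractional hitting set of flagged subsamples twice. Its value is a stable test statistic, and its large coordinates identify the items to delete.

Separations between private and non-private computation are known for space [14, 18] and for sublinear time [7]. We know of no earlier reduction from sensitivity approximation to private counting. Theorem 3 uses a polynomial embedding of the kind that Ahle et al. [3] used for inner product search.

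## 3 Preliminaries

An *instance of order $k$* is a finite set $X$ of items, with a nonnegative integer weight $w(C)$ for each $C\subseteq X$ of size between 1 and $k$. Every $Y\subseteq X$ is a *sub-instance* with the inherited weights. Define

$$f(Y)=\sum_{C\subseteq Y}w(C),\qquad \deg_Y(i)=\sum_{i\in C\subseteq Y}w(C),\qquad DS(Y)=\max_{i\in Y}\deg_Y(i),$$

with $DS(\emptyset)=0$. Both $f$ and $DS$ are monotone, and

$$0\le f(Y)-f(Y\setminus S)\le |S|\cdot DS(Y).\tag{1}$$

A *counting query* is a family of instances closed under taking sub-instances. The weights are usually implicit. The encoding of a sub-instance must depend only on that sub-instance, as with sorted adjacency lists.

**Subgraph counts.** Let $H$ be connected with at least one edge, and let $G$ have $n$ nodes and $m$ edges. For edge privacy, $X=E(G)$ and $k=|E(H)|$. For node privacy, $X=V(G)$ and $k=|V(H)|$. In both cases $w(C)$ is the number of non-induced copies of $H$ with item set $C$.

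**Definition 1.** Instances $X$ and $X\setminus\{i\}$ are *neighbors*. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all neighbors $X,X'$, in either order, and all events $O$. It is $\epsilon$-DP if $\delta=0$.

**Definition 2.** A *$K$-counter* returns a value within $K\cdot DS(X)$ of $f(X)$. A *$K$-estimator* returns a value in $[DS(X),K\cdot DS(X)]$. Each must succeed with probability at least $0.9$ on every instance. An *exact counter* always returns $f(X)$.

For non-private subroutines, the median of $O(\log(1/\eta))$ runs reduces the failure probability to $\eta$.

Algorithms receive public bounds $N,F\ge2$, and all instances considered satisfy $|X|\le N$ and $f(X)\le F$. For graphs we use a public bound $s\ge n+m$, with $N=s$ and $F=s^{|V(H)|}$. Arithmetic and sampling from standard distributions have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $NF$, and $\omega$ is the matrix multiplication exponent.

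## 4 Approximate down sensitivity and fast private counting

Noise proportional to an estimate of $DS$ is not private. One item can change $DS$ enormously, and a $K$-estimator can jump by a factor $K$ even when $DS$ stays fixed. The following theorem overcomes both problems.

**Theorem 1.** *Consider a counting query of order $k$, and let $0<\epsilon\le1$. Given a $K_1$-counter and a $K_2$-estimator, Algorithm 1 is an $\epsilon$-DP $K$-counter, where*

$$K=O_k\!\left((K_1+B)\,K_2\,B^{k-1}/\epsilon\right),\qquad B=O\!\left(\epsilon^{-1}\log(F/\epsilon)\right).$$

*It makes $(B\log N)^{O(k)}$ non-adaptive estimator calls on sub-instances. It makes $O_k(\log(NF/\epsilon))$ counter calls, all on one sub-instance, and one call suffices for an exact counter. The remaining time is $(B\log N)^{O(k)}$ times the sum of $N$ and the input size.*

We run the estimator on sparse subsamples and flag those whose estimate exceeds a threshold. However erratic the estimator is, one item affects only the subsamples containing it. The number of items needed to hit all flagged subsamples is therefore stable. When this number is small, deleting a few items makes the sensitivity of the whole instance small.

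The parameters are

$$T=1+\lceil\log_2F\rceil,\qquad \eta=\frac{\epsilon}{800(F+1)},\qquad B=\Big\lceil 2+\frac{16}{\epsilon}\ln\frac{2\cdot100^{T}}{\eta}\Big\rceil,$$

$$p=\frac1{12B},\qquad M=\Big\lceil \frac{12}{p^{k+1}}\ln\frac{2(N+1)^{k+1}}{\eta}\Big\rceil,\qquad R=\frac{6}{p^{k-1}}.$$

The thresholds are $\tau_0=0$ and $\tau_t=2^{t-1}$ for $1\le t\le T$. Thus $\tau_T\ge F$.

A *design* is a list of sets $Z_1,\dots,Z_M\subseteq[N]$. It is *balanced* if every $C\subseteq[N]$ with $1\le|C|\le k+1$ lies in between $\frac12p^{|C|}M$ and $\frac32p^{|C|}M$ of them. A *cover* of $P\subseteq[M]$ is a vector $x\in\mathbb R_{\ge0}^N$ with $x(Z_j):=\sum_{z\in Z_j}x_z\ge1$ for all $j\in P$. Let $\nu(P)$ be the least $\ell_1$ norm of a cover, or $\infty$ if none exists.

**Lemma 1.** *There is a deterministic algorithm, running in time $O(B^4NM\log M)$, that computes $\hat\nu(P)\in[0,B]$ with the following properties.*

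1. *$\hat\nu(\emptyset)=0$.*
2. *If $\hat\nu(P)<B$, it also returns a cover of $P$ of norm less than $B$.*
3. *If some $z$ lies in $Z_j$ for every $j\in P\triangle P'$, then $|\hat\nu(P)-\hat\nu(P')|\le2$.*

**Algorithm 1** Private counting from a counter and an estimator

Amplify both subroutines to failure probability $\eta/(M+T+1)$.

1. Draw a design by putting each $z\in[N]$ in each $Z_j$ independently with probability $p$. Draw a uniformly random injection $\sigma:X\to[N]$.
2. For each $j$, run the estimator on $X_j=\sigma^{-1}(Z_j)$. Let $e_j$ be the minimum of its answer and $F$.
3. For $0\le t\le T$, let $P_t=\{j:e_j>\tau_t\}$ and compute $\hat\nu_t=\hat\nu(P_t)$.
4. Choose $t$ with probability proportional to $100^{-t}\exp(-\epsilon\hat\nu_t/16)$.
5. If $\hat\nu_t=B$, set $y=0$ and go to step 7. Otherwise take the cover $x$ of $P_t$, and let $S_t=\{i\in X:x_{\sigma(i)}>\frac1{2k}\}$.
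6. Run the counter on $X\setminus S_t$ to get $a_t$. Put $\Delta_t=(2kB+1+2K_1)R\tau_t$. Let $y$ be the point of $\{0,\dots,F\}$ nearest to $a_t+\mathrm{Lap}(4\Delta_t/\epsilon)$.
7. With probability $0.99$ return $y$. Otherwise return a uniform element of $\{0,\dots,F\}$.

Step 4 is an exponential mechanism [27]. Step 7 is the standard way to absorb a small $\delta$ on a finite range. Covers range over all of $[N]$, so the position of a deleted item remains available for covering the subsamples it affected.

The key lemma converts bounds on subsamples into a bound on almost the whole instance.

**Lemma 2.** *Suppose the design is balanced, $x$ is a cover of $P$ of norm at most $B$, and $DS(X_j)\le\tau$ for all $j\notin P$. Then $S=\{i\in X:x_{\sigma(i)}>\frac1{2k}\}$ satisfies $|S|\le2kB$ and $DS(X\setminus S)\le R\tau$.*

The algorithm does not use $K_2$. For privacy, all it needs from the estimator is that it rarely underestimates.

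### 4.1 Application: counting at non-private speed

The Baur–Strassen theorem [6] converts a division-free arithmetic circuit of size $\Gamma$, in linear time, into one of size $O(\Gamma)$ that also computes all first partial derivatives. We apply it to

$$\Phi_X(y)=\sum_{C\subseteq X}w(C)\prod_{i\in C}y_i.$$

**Corollary 1.** *Fix $k$ and $\epsilon\le1$. Suppose that reading $X$ and building a division-free circuit for $\Phi_X$ takes time $\Gamma$. Then there is an $\epsilon$-DP $\tilde O(1)$-counter running in time $\tilde O(\Gamma+N)$. Under edge or node privacy, with $s=O(n+m)$, this gives time $\min\{n^{\omega+o(1)},\,m^{2\omega/(\omega+1)+o(1)}+\tilde O(n)\}$ for triangles and $n^{0.174\ell+o(\ell)}$ for a fixed pattern with $\ell$ edges.*

*Proof.* At the indicator vector of $Y$, the value of $\Phi_X$ is $f(Y)$, and its $i$-th derivative is $\deg_Y(i)$ for $i\in Y$. This gives an exact counter and a 1-estimator, so Theorem 1 applies.

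The triangle algorithm of [5] lists triangles with a low-degree node and handles the rest by matrix multiplication. Both parts accept variable weights. The algorithm of [13] writes a sum over injective maps, by Möbius inversion, as a combination of sums over maps constant on the blocks of a partition of $V(H)$. It evaluates each by dynamic programming on a tree decomposition of the quotient. Both steps remain valid when a map is weighted by the product of its edge or node variables. ∎

For trees, nothing has to be assumed about how the counter works.

**Corollary 2.** *Let $H$ be a fixed tree, under edge or node privacy. There is an $O(1)$-estimator running in time $O(s)$. Hence, for constant $\epsilon\le1$, one run of any exact counter and $\tilde O(s)$ further time give an $\epsilon$-DP $\tilde O(1)$-counter. There is also such a private counter with total time $\tilde O(s^3)$.*

*Proof.* Let $h=|V(H)|$ and $\rho=h!/h^h$. Color the nodes randomly with $h$ colors. Each copy is colorful with probability $\rho$. The dynamic program of [4] is a circuit of size $O_H(s)$ for the colorful part of $\Phi_X$, so all colorful degrees can be computed in that time.

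Every colorful degree is at most $D=DS(X)$. An item of degree $D$ has expected colorful degree $\rho D$, so its colorful degree is at least $\rho D/2$ with probability at least $\rho/2$. Take the largest colorful degree over $\lceil6/\rho\rceil$ colorings and multiply it by $2/\rho$. This is a $(2/\rho)$-estimator.

For the last claim, the colorful count divided by $\rho$ has mean $f(X)$ and variance at most $f(X)^2/\rho\le s^2D^2/\rho$. By Chebyshev's inequality, the average of $\lceil10s^2/\rho\rceil$ trials is a 1-counter. ∎

## 5 Private counters as sensitivity estimators

A private algorithm may ignore a single heavy item, so its noise on $X$ need not reveal $DS(X)$. We instead give it a random subset of many disjoint copies of $X$. The number of surviving copies of the heaviest item then fluctuates too much to be ignored. Accuracy forces the median output to respond to these copies, and privacy forces the noise to hide the response.

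**Theorem 2.** *Let $\mathcal M$ be a $(1,\frac1{100})$-DP $K$-counter for a counting query of order $k$, with $K\ge1$. A $2^{k+2}K$-estimator can be obtained in each of the following ways, with non-adaptive calls.*

*(a) If the query is closed under disjoint unions, by $O_k(K\log 2K)$ calls to $\mathcal M$ on uniformly random sub-instances of $L=\lceil4^{k+1}K^2\rceil$ disjoint copies of the input. Here $\mathcal M$ is used with public bounds that accommodate the $L$ copies.*

*(b) For any query, by $O_k(1)$ calls to $\mathcal M$ and to an exact counter on uniformly random sub-instances of the input.*

Counts of a connected pattern satisfy the hypothesis of (a).

Call $K(s)$ *subpolynomial* if it is nondecreasing, computable in time $O(s)$, and $s^{o(1)}$. Let $\mathrm{cnt}(H)$ be the infimum of all $\alpha\ge1$ for which a counter with subpolynomial $K$ runs in time $O(s^\alpha)$. Define $\mathrm{sens}(H)$ likewise for estimators, and $\mathrm{priv}(H)$ for private counters. Arbitrary randomized algorithms are allowed.

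**Corollary 3.** *For every fixed connected $H$, under edge or node privacy,*

$$\mathrm{priv}(H)=\max\{\mathrm{cnt}(H),\mathrm{sens}(H)\}.$$

*This holds whether "private" means $(1,\frac1{100})$-DP or $\epsilon$-DP for a fixed $\epsilon\le1$. If $H$ is a tree, then $\mathrm{priv}(H)=\mathrm{cnt}(H)$.*

*Proof.* Theorem 1 gives "$\le$" for the stronger privacy notion. For "$\ge$", take a private counter under the weaker notion, with time $O(s^\alpha)$ and, without loss of generality, $K\ge1$. It is a counter, so $\mathrm{cnt}(H)\le\alpha$.

Apply Theorem 2(a) with ratio $K(s^2)$ and size bound $Ls$. This is valid for large $s$, since then $L=s^{o(1)}\le s$. The resulting estimator has subpolynomial ratio and takes time $s^{\alpha+o(1)}$, so $\mathrm{sens}(H)\le\alpha$. For trees, Corollary 2 gives $\mathrm{sens}(H)=1$. ∎

Since the calls in Theorem 2 are non-adaptive, it also transfers space lower bounds. Consider insertion-only streams of the edges of a simple graph on $[n]$. Two streams are neighbors if one is obtained by deleting all edges at one node. For the edge count, $DS$ is the maximum degree.

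**Corollary 4.** *Let $K\ge1$. A $K$-counter for the number of edges that makes $O(1)$ passes, and whose final output is $(1,\frac1{100})$-DP for these neighbors, uses $\Omega(n/K^2)-O(\log n)$ bits.*

## 6 Signed queries

Corollary 1 permits subtraction inside the circuit, but requires nonnegative weights $w(C)$. We show that this requirement is essential.

Each user $u$ has a type in $[k]$ and a vector $a_u\in\mathbb Z^d$. Consider the join sum

$$Q_k(X)=\sum_{j=1}^d\ \prod_{t=1}^k\ \sum_{u\in X\text{ of type }t}a_u[j].$$

It has a circuit of linear size. For nonnegative vectors with entries of polylogarithmic length, Corollary 1 releases it privately in quasilinear time.

For signed vectors, we use the benchmark $DS_\lambda(X)=\max_{|S|\le\lambda}|Q_k(X)-Q_k(X\setminus S)|$. Ignoring time, any function with finite range $\mathcal Y$ has an $\epsilon$-DP algorithm with error $DS_\lambda$, with probability $0.9$, for $\lambda=O(\epsilon^{-1}\log|\mathcal Y|)$ [26]. For constant $\epsilon$, this $\lambda$ is polylogarithmic on the inputs below.

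Randomized SETH states that, for every $\eta>0$, there is an $r$ such that $r$-SAT on $v$ variables has no bounded-error algorithm with time $O(2^{(1-\eta)v})$.

**Theorem 3.** *Assume randomized SETH. For all $k\ge2$ and $\eta\in(0,\frac12]$ there is $\gamma>0$ with the following property. Consider inputs with at most $N$ users, dimension $d\le N^\eta$, and entries of at most $\log^2N$ bits. No $(\frac1k,\frac1{100k})$-DP algorithm running in time $O(N^{k-\eta})$ estimates $Q_k$ within $N^\gamma\cdot DS_{N^\gamma}(X)$, with probability $0.9$, on all such inputs.*

## 7 Conclusions and future work

For fixed connected patterns and error within a subpolynomial factor of $DS$, private counting is equivalent to counting to that accuracy and approximating $DS$. In this regime, the strategy proposed in [28] loses no generality.

Whether privacy ever raises the time exponent of such a count is now a non-private question: is there a connected $H$ with $\mathrm{sens}(H)>\mathrm{cnt}(H)$? We have ruled out trees and leave other patterns open. Our results are theoretical, and a practical version of Algorithm 1 would need much smaller factors in both error and time.

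## A Missing proofs of Section 4

**Proof of Lemma 1.** For $P=\emptyset$, return $0$ and the zero cover. Otherwise consider the zero-sum game with rows $j\in P$, columns $z\in[N]$, and payoff $\mathbf 1[z\in Z_j]$ to the column player. Its value is $1/\nu(P)$.

Run multiplicative weights on the rows against best responses. After $O(\alpha^{-2}\log M)$ rounds, the average response $\pi$ guarantees the value up to an additive $\alpha$ [20]. Each round takes time $O(NM)$.

Take $\alpha=1/(B(B+1))$ and let $g=\min_{j\in P}\pi(Z_j)$. If $g=0$, set $\hat\nu(P)=B$. Otherwise $\pi/g$ is a cover, and we set $\hat\nu(P)=\min\{1/g,B\}$. Properties 1 and 2 follow.

If $\nu=\nu(P)\le B$, then $g\ge1/\nu-\alpha\ge1/(\nu+1)$. Since always $g\le1/\nu$, in all cases

$$\min\{\nu(P),B\}\le\hat\nu(P)\le\min\{\nu(P),B\}+1.$$

Under the hypothesis of property 3, adding 1 to coordinate $z$ turns a cover of either set into a cover of the other. So $\min\{\nu,B\}$ differs by at most 1 between $P$ and $P'$, and $\hat\nu$ by at most 2. ∎

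**Proof of Lemma 2.** The bound on $|S|$ follows from $\|x\|_1\le B$. Identify each item with its image under $\sigma$. Fix $C\subseteq X\setminus S$ with $1\le|C|=c\le k$. Then $x(C)\le\frac12$, so every $j\in P$ with $C\subseteq Z_j$ has $x(Z_j\setminus C)\ge\frac12$. By balance,

$$\sum_{j:\,C\subseteq Z_j}x(Z_j\setminus C)=\sum_{z\notin C}x_z\cdot\big|\{j:C\cup\{z\}\subseteq Z_j\}\big|\le \tfrac32Bp^{c+1}M=\tfrac18p^cM.$$

Thus at most $p^cM/4$ indices $j\in P$ have $C\subseteq Z_j$. At least $p^cM/2$ indices have $C\subseteq Z_j$ in total, so at least $p^kM/4$ of them lie outside $P$.

Now fix $i\in X\setminus S$, and sum this bound with weights $w(C)$ over all $C\subseteq X\setminus S$ containing $i$. We get

$$\frac{p^kM}{4}\deg_{X\setminus S}(i)\le\sum_{j\notin P,\ i\in Z_j}\deg_{X_j}(i)\le\frac32pM\tau.$$

Hence $\deg_{X\setminus S}(i)\le6\tau/p^{k-1}=R\tau$. ∎

**Proof of Theorem 1.** The resource bounds follow from the parameters and Lemma 1.

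*Coupling.* Let $X'=X\setminus\{i\}$, and mark quantities in the run on $X'$ with primes. Use the same design in both runs, let $\sigma'$ be the restriction of $\sigma$, and use the same coins for the $j$-th estimator call. The restriction of a uniform injection is uniform, so both runs have the correct distribution. Also draw in advance the counter's coins for each possible $t$.

Let $\mathcal G$ be the event that the design is balanced and that, in both runs, all $M$ estimates and all of the at most $T+1$ potential counts are correct. By Chernoff's bound, a given set violates balance with probability at most $2\exp(-p^{k+1}M/12)$. There are at most $(N+1)^{k+1}$ sets, so balance fails with probability at most $\eta$. The subroutines fail with probability at most $\eta$ per run. Hence $\Pr[\mathcal G]\ge1-3\eta$.

Fix an outcome in $\mathcal G$. Only step 4, the Laplace noise, and step 7 remain random. Since $DS\le F$, capping the estimates at $F$ keeps them correct.

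*The choice of threshold.* If $\sigma(i)\notin Z_j$, then $X_j=X'_j$ and $e_j=e'_j$. Lemma 1 therefore gives $|\hat\nu_t-\hat\nu'_t|\le2$ for all $t$. Each weight in step 4, and their sum, changes by a factor of at most $e^{\epsilon/8}$. So the probability of each $t$ changes by a factor of at most $e^{\epsilon/4}$.

Call $t$ *safe* if $\hat\nu_t<B$ and $\hat\nu'_t<B$. For an unsafe $t$, both values are at least $B-2$. Since $P_T=P'_T=\emptyset$, the weights sum to at least $100^{-T}$. Either run therefore chooses an unsafe $t$ with probability at most

$$2\cdot100^{T}e^{-\epsilon(B-2)/16}\le\eta.$$

*The released value.* Let $t$ be safe. By Lemma 2, the sets $S_t$ and $S'_t$ have size at most $2kB$, and both $X\setminus S_t$ and $X'\setminus S'_t$ have down sensitivity at most $R\tau_t$. The instance $W=X\setminus(S_t\cup S'_t\cup\{i\})$ is obtained from either one by at most $2kB+1$ deletions. By (1), both of their counts lie in $[f(W),f(W)+(2kB+1)R\tau_t]$.

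Each counter errs by at most $K_1R\tau_t$, so $|a_t-a'_t|\le\Delta_t$. Given $t$, the probabilities of each value of $y$ in the two runs thus differ by a factor of at most $e^{\epsilon/4}$. This includes $t=0$, where $a_t=a'_t$ and there is no noise.

*Pure privacy.* Averaging over the coupling, for each $o\in\{0,\dots,F\}$,

$$\Pr[y=o]\le e^{\epsilon/2}\Pr[y'=o]+4\eta,$$

and symmetrically. The same inequality holds for the final output probabilities $q(o)$ and $q'(o)$. Step 7 ensures $q'(o)\ge\frac1{100(F+1)}$, so $4\eta\le\frac\epsilon2q'(o)$. Therefore

$$q(o)\le(e^{\epsilon/2}+\epsilon/2)\,q'(o)\le e^\epsilon q'(o),$$

and symmetrically. The algorithm is $\epsilon$-DP.

*Accuracy.* Consider the run on $X$, with a balanced design and correct subroutine answers. Let $D=DS(X)$, and let $t^*$ be the first index with $\tau_{t^*}\ge\min\{K_2D,F\}$. Since $D$ is an integer, $\tau_{t^*}\le2K_2D$, including when $D=0$.

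Monotonicity of $DS$ gives $P_{t^*}=\emptyset$, so $t^*$ has weight $100^{-t^*}$. Hence $\Pr[t>t^*]\le\sum_{u\ge1}100^{-u}=\frac1{99}$.

Except with total probability $4\eta+\frac1{99}+\frac2{100}<0.1$, we therefore have $t\le t^*$ and $\hat\nu_t<B$, the noise has magnitude at most $4\ln(100)\Delta_t/\epsilon$, and $y$ is returned. The error before rounding is then at most

$$(2kB+K_1)D+\frac{4\ln100}{\epsilon}\,(2kB+1+2K_1)\,R\cdot2K_2D.$$

Since $f(X)\in\{0,\dots,F\}$, rounding at most doubles the error. Substituting $R=6(12B)^{k-1}$ completes the proof. ∎

## B Missing proofs of Section 5

**Proof of Theorem 2.** Let $D=DS(X)$ and $c=2^{-k-1}$. Privacy is used only as follows: an event of probability at least $\frac12$ on one instance has probability at least $0.49/e>0.18$ on each neighbor.

*(a)* Let $X^L$ be the union of $L$ disjoint copies of $X$. All its sub-instances have down sensitivity at most $D$.

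The estimator draws $J=\lceil9K/c\rceil$ independent uniform subsets of $X^L$. On each, it runs $\mathcal M$ independently $r$ times, where $r=O(\log J)$ is a multiple of 50 with $3Je^{-2r(0.04)^2}\le0.05$. It discards the lowest $0.14r$ and highest $0.14r$ outputs, and calls the range of the rest the *spread*. It returns the largest spread divided by $c$.

On any $Y\subseteq X^L$, an output lies outside $[f(Y)-KD,f(Y)+KD]$ with probability at most $0.1$. By Hoeffding's inequality, the spread exceeds $2KD$ with probability at most $e^{-2r(0.04)^2}$. This settles the case $D=0$, so assume $D>0$.

Let $\mu(Y)$ be the least median of $\mathcal M(Y)$, and put $h=\mu-f$. Accuracy gives $|h|\le KD$ everywhere. Let $i_1,\dots,i_L$ be the copies of an item of degree $D$. For a set function $g$, write

$$\partial_bg(Y)=g(Y\cup\{i_b\})-g(Y\setminus\{i_b\}).$$

For uniform $Y$ and every $b$,

$$\mathbb E\,\partial_bf=\sum_{C\ni i_b}w(C)\,2^{1-|C|}\ge4cD.\tag{2}$$

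Let $\chi_b(Y)$ be $1$ if $i_b\in Y$ and $-1$ otherwise. These functions are orthonormal, so Bessel's inequality gives $\sum_b(\mathbb E[\chi_bh])^2\le K^2D^2$. Fix $b$ with $|\mathbb E[\chi_bh]|\le KD/\sqrt L\le cD$.

Since $\mathbb E\,\partial_bh=2\,\mathbb E[\chi_bh]$, inequality (2) gives $\mathbb E\,\partial_b\mu\ge2cD$. Also $\partial_b\mu\le D+2KD\le3KD$ everywhere. Therefore

$$\Pr_Y[\partial_b\mu(Y)\ge cD]\ge\frac{c}{3K}.$$

Except with probability $e^{-3}<0.05$, some sampled $Y$ has this property. Put $Y^+=Y\cup\{i_b\}$ and $Y^-=Y\setminus\{i_b\}$. These are neighbors, and $Y$ is one of them. Hence each of the events $\mathcal M(Y)\ge\mu(Y^+)$ and $\mathcal M(Y)\le\mu(Y^-)$ has probability at least $0.18$.

Except with probability $2e^{-2r(0.04)^2}$, both events occur more than $0.14r$ times. The spread is then at least $\mu(Y^+)-\mu(Y^-)\ge cD$. By a union bound, the answer lies in $[D,2KD/c]$ with probability at least $0.9$.

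*(b)* Draw $J=\lceil3/c\rceil$ uniform subsets $Y$ of $X$, and choose $r$ as above. For each $Y$, record $r$ independent values of $|\mathcal M(Y)-f(Y)|$ and discard the largest $0.14r$. Return the largest remaining value, over all $Y$, divided by $c$. As in (a), no remaining value exceeds $KD$ unless a Hoeffding bound fails.

Suppose $D>0$, and define $Y^\pm$ and $\partial f$ for an item of degree $D$. By (2) and $\partial f\le D$, we have $\partial f(Y)\ge2cD$ with probability at least $2c$. For such a pair, let $z$ be the midpoint of $f(Y^-)$ and $f(Y^+)$. Either $\Pr[\mathcal M(Y^-)\ge z]\ge\frac12$, or privacy gives $\Pr[\mathcal M(Y^+)<z]\ge0.18$.

So on one member of the pair, the error is at least $cD$ with probability at least $0.18$. A uniform $Y$ is such a member with probability at least $c$. The same union bound shows that the answer lies in $[D,KD/c]$ with probability at least $0.9$. ∎

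**Proof of Corollary 4.** We may assume that $K\le\sqrt n$ and $n$ is large. In $t$-party disjointness, the players hold subsets of $[u]$. These are either pairwise disjoint, or share one common element and are otherwise disjoint. Deciding which, with bounded error and public coins, takes $\Omega(u/t)$ bits of total communication [21].

Set $t=\lfloor16K\rfloor+1$ and $u=\lfloor(n-t)/2\rfloor$. The players form a stream in turn. For each element $j$ in its set, a player adds an edge from node $j$ to the next unused node outside $[u]$. There are at most $u+t$ edges, so enough nodes are available. The maximum degree is at most 1 in the disjoint case and is $t$ otherwise. A $16K$-estimator distinguishes the two cases.

Take the sub-instance on a node set $Y$ to be the substream of edges inside $Y$. The proof of Theorem 2(b) applies unchanged with $k=2$. It gives a $16K$-estimator from $O(1)$ parallel runs of the private algorithm and $O(1)$ edge counters.

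The players choose the node sets with public coins. They pass on the memory states, the counters, and the index of the next unused node. If the private algorithm uses $\Sigma$ bits, they communicate $O(t(\Sigma+\log n))$ bits. Hence $\Sigma+\log n=\Omega(u/t^2)=\Omega(n/K^2)$. ∎

## C Missing proofs of Section 6

**Proof of Theorem 3.** We use two known results.

- By isolation [11] and sparsification [22], randomized SETH gives a constant $c$ for which the following problem has no bounded-error algorithm with time $O(2^{(1-\eta/k)v})$. The input is a CNF with $v$ variables, $q=cv$ clauses, and at most one satisfying assignment. The task is to decide whether it is satisfiable.
- For $0<\zeta\le1$, there is a univariate polynomial $g$ of degree $O(\sqrt\zeta\,q)$ with $|g(z)-\mathbf 1[z=0]|\le2^{-\zeta q}$ for $z=0,\dots,q$. This is the small-error approximation of OR [10], after symmetrization. It can be found by linear programming in time $\mathrm{poly}(q)$.

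*Embedding.* Write $g(z)=\sum_r g_r\binom zr$. The $g_r$ are finite differences of $g$ at 0, so $|g_r|\le2^{q+1}$. Round them to multiples of $4^{-q}$. This changes each value by at most $2^{-q}$, so the error is now at most $\theta=2^{1-\zeta q}$.

We may assume that $k$ divides $v$. Split the variables into $k$ equal blocks. Create one user of type $t$ for each of the $V=2^{v/k}$ assignments to block $t$, so that $N=kV$.

Coordinates are indexed by sets $J$ of at most $\deg g$ clauses. For a sufficiently small constant $\zeta$, there are at most $N^{\eta/2}$ of them. Let $b_u[J]=1$ if $u$ satisfies no clause of $J$, and $0$ otherwise. For users of type 1, multiply this entry by the integer $4^qg_{|J|}$.

Write $\langle b_1,\dots,b_k\rangle=\sum_J\prod_tb_t[J]$. If a tuple $(u_1,\dots,u_k)$, with one user of each type, violates $z$ clauses, then

$$\langle b_{u_1},\dots,b_{u_k}\rangle=4^q\sum_rg_r\binom zr=4^qg(z).$$

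*Centering.* Give user $u$ the vector $a_u=Vb_u-\sum_{u'}b_{u'}$, where $u'$ ranges over users of the same type. Entries have $O(q)=O(\log N)$ bits. Call this instance $X$, and put $A=4^qV^k$.

Expand $\langle a_{u_1},\dots,a_{u_k}\rangle/A$ by multilinearity into $2^k$ terms. One term is $g(z)$. Each other term is, up to sign, an average of values of $g$ over at least $V$ tuples. At most one of these tuples is satisfying, so the term has magnitude at most $\theta+1/V$. The whole expression is therefore within

$$\theta'=2^k(\theta+1/V)=O(N^{-\gamma'})$$

of the indicator that the tuple is satisfying, where $\gamma'=\min\{1,\zeta ck\}$.

The vectors of each type sum to zero. So if $S_t$ denotes the users of type $t$ in $S$,

$$Q_k(X\setminus S)=(-1)^k\sum_{(u_1,\dots,u_k)\in S_1\times\dots\times S_k}\langle a_{u_1},\dots,a_{u_k}\rangle.$$

Set $\gamma=\gamma'/(k+2)$, $\lambda=N^\gamma$, and $\xi=(\lambda+k)^k\theta'$. Then $N^\gamma\xi=o(1)$. For $|S|\le\lambda+k$, the value $(-1)^kQ_k(X\setminus S)/A$ is within $\xi$ of the indicator that $S$ contains a satisfying tuple.

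*Deciding the formula.* Suppose an algorithm $\mathcal M$ as in the theorem exists. Run it on $X$, and let $E$ be the event that its output has magnitude less than $A/2$.

If the formula is unsatisfiable, then $Q_k(X)=0$ and $DS_\lambda(X)\le\xi A$. For large $N$, accuracy gives $\Pr[E]\ge0.9$.

If it is satisfiable, let $X'$ be $X$ without the $k$ users of the satisfying tuple. Then $|Q_k(X')|\ge(1-\xi)A$ and $DS_\lambda(X')\le2\xi A$. On $X'$, the event $E$ therefore has probability at most $0.1$. Applying privacy along the $k$ deletions, its probability on $X$ is at most $0.1e+0.01e<0.3$.

One run thus decides satisfiability with bounded error. Building $X$ takes time $N^{1+\eta/2+o(1)}=O(N^{k-\eta})$. The total time is $O(N^{k-\eta})=O(2^{(1-\eta/k)v})$, contradicting the choice of $c$. ∎
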